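# A computational threshold for sequential MCMC and high-dimensional filtering with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Markov chain Monte Carlo (MCMC) methods are used for high-dimensional filtering because they can follow the fully adapted flow. We determine how far this idea, or any other, can go for models in which that flow is Gaussian. The $d$-dimensional hidden state contracts at a fixed rate and enters the next observation through an $\varepsilon$-Lipschitz map. Both maps may depend on the observations received so far, and the data come from the model.

Our main result is a lower bound. If $\varepsilon^2\log d\ge C$, there is a family of time-homogeneous models in which the optimal filter estimates one coordinate with mean square error at most $2$. Yet every algorithm that evaluates the model at most $\exp(d^c)$ times has mean square error at least $d^c$ on some member of the family. This threshold is sharp up to a constant factor for polynomial horizons. If $\varepsilon^2\log(dT/\delta)\le c$, a fixed-lag sequential MCMC method samples the filter up to time $T$, with expected total variation error $\delta$, using $d^2\operatorname{polylog}(dT/\delta)$ evaluations per step. The lower bound requires feedback from the observations into the hidden dynamics.

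## 1 Introduction

Sequential MCMC methods approximate the filter of a state-space model by running a Markov chain whenever an observation arrives (Berzuini et al., 1997). Finke, Doucet and Johansen (2018), who call them MCMC particle filters (MCMC-PFs), proved a law of large numbers and a central limit theorem for them. They traced the advantage of these methods to their ability to target the fully adapted flow of Pitt and Shephard (1999). Much of the interest in them comes from high-dimensional problems (Septier and Peters, 2016; Ruzayqat et al., 2023). The limit theorems, however, keep the dimension fixed. They leave open whether a well-behaved fully adapted flow makes high-dimensional filtering tractable.

Importance weights are known to collapse in high dimension (Bickel et al., 2008), even with the optimal proposal (Snyder et al., 2015), but this concerns one family of algorithms. Positive results use spatial locality (Rebeschini and van Handel, 2015a), near-product structure (Ruzayqat et al., 2021) or mean-field structure (Zhang et al., 2026). Kelly and Stuart (2016) showed that a fixed number of particles tracks the signal when the fully adapted mutation contracts. That does not say that the particles approximate the filter. Hardness results for Bayesian computation use a highly multimodal prior (Gupta et al., 2024), or concern local Markov chains and informative data (Bandeira et al., 2023). Rebeschini and van Handel (2015b) found phase transitions in the stability of infinite-dimensional filters. We know of no lower bound against all algorithms when the hidden state contracts and the observations are weak in every direction.

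This work proves such a bound and locates the point at which it sets in. We consider Gaussian fully adapted flows whose mutation contracts at a fixed rate and whose observation map has Lipschitz constant, or *gain*, $\varepsilon$. Once $\varepsilon\ge C/\sqrt{\log d}$, estimating one coordinate of the state can require $\exp(d^c)$ evaluations of the model. This happens although the fully adapted particle filter is exactly implementable and the filter has a memory of at most $\log d$ steps. It also happens, for every fixed $\varepsilon>0$ and large $d$, for $\varepsilon$-Lipschitz perturbations of linear Gaussian models with bounded coefficients. Conversely, if $\varepsilon\le c/\sqrt{\log d}$, a sequential MCMC method has polynomial cost over polynomial horizons.

The lower bound rests on an amplifier. Among many weak observations, a few have noise large enough to reveal that a block of hidden coordinates shares one sign, without revealing which sign. Feedback selects these blocks and merges them. Repeating this concentrates the uncertainty of many coordinates into a few, even though every step is a contraction.

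The bound concerns worst-case models and data drawn from the model. It does not cover models without feedback.

## 2 Fully adapted flows and sequential MCMC

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\gamma$ for a standard Gaussian law or density. The symbol $\|\cdot\|$ denotes the operator norm of a matrix and the total variation distance $\sup_S|\mu(S)-\nu(S)|$ between measures. Also, $x_{p:q}=(x_p,\dots,x_q)$, and $X_{n,1}$ is the first coordinate of $X_n$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the contraction rate $\rho$ and may change from line to line.

### 2.2 Gaussian fully adapted model

Let $U_n,W_n$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $X_0$ be deterministic. We consider

$$
Y_n=h_n(X_{n-1};Y_{1:n-1})+W_n,\qquad X_n=f_n(X_{n-1};Y_{1:n})+U_n, \tag{1}
$$

with measurable maps, and we usually suppress their data arguments. In the terminology of Finke et al. (2018, Example 3), the fully adapted flow has potentials $\gamma(Y_n-h_n(x))$ and mutation kernels $\mathrm N(f_n(x),I)$. The *filter* $\pi_n$ is the law of $X_{1:n}$ given $Y_{1:n}$. The *marginal filter* is the law of $X_n$ given $Y_{1:n}$.

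**Example 1 (partially observed chain).** Let $X_0=Y_0=0$ and

$$
X_n=BX_{n-1}+f(X_{n-1},Y_{n-1})+U_n,\qquad Y_n=AY_{n-1}+h(X_{n-1})+W_n. \tag{2}
$$

This is a time-homogeneous Markov chain with additive Gaussian noise, half of whose coordinates are observed. Our hard models have this form.

**Example 2 (accurate measurements).** Let $S_n=a(S_{n-1})+\sigma\xi_n$ and $O_n=S_n+\tau\zeta_n$, with standard Gaussian noises. Put $r^2=\sigma^2+\tau^2$ and $s=\sigma\tau/r$. Then $X_n=S_n/s$ and $Y_n=O_n/r$ satisfy (1) with

$$
h_n(x)=a(sx)/r,\qquad f_n(x)=\{\tau^2a(sx)+\sigma^2O_n\}/(r^2s).
$$

The gain is at most $\operatorname{Lip}(a)\tau/\sigma$. Accurate measurements of the state therefore correspond to a small gain.

### 2.3 Fixed-lag sequential MCMC algorithm

For fixed data, (1) expresses the states as functions $x_n(u)$ of the noises $u=u_{1:T}$. We reveal $Y_n$ gradually through

$$
Y_n(r)=r\,h_n(X_{n-1})+W_n(r),\qquad 0\le r\le1,
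$$

where $W_n(\cdot)$ is a Brownian motion with $W_n(1)=W_n$. Given $Y_n$, this path is an independent Brownian bridge, so an algorithm can simulate it. At time $t=n-1+r$, the posterior of $U=U_{1:T}$ is

$$
\mu_t(du)\propto\gamma(du)\exp\Big\{-\tfrac12\sum_{p<n}|Y_p-h_p(x_{p-1}(u))|^2+\langle Y_n(r),h_n(x_{n-1}(u))\rangle-\tfrac r2|h_n(x_{n-1}(u))|^2\Big\}.
$$

> **Algorithm 1.** Fix integers $\ell,M,N$. At time $n$:
>
> 1. Draw $u_n\sim\gamma$, and simulate the bridge at $r=1/M,\dots,1$.
> 2. For $j=1,\dots,M$, take $N$ steps of the lazy random-walk Metropolis kernel with target $\mu_{n-1+j/M}$. Its proposal adds $\mathrm N(0,I/M)$ noise to the last $\min(\ell,n)$ blocks of $u_{1:n}$.
> 3. Output $x_{1:n}(u)$.

A lazy kernel stays put with probability $1/2$. We write $\hat\pi_n$ for the law of the output given $Y_{1:n}$. Refreshing a window of states is an established idea (Doucet et al., 2006; Polson et al., 2008), as is combining it with tempering (Ruzayqat et al., 2021). The bridge makes every intermediate target the posterior of a correctly specified model.

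### 2.4 Computational cost

An *algorithm* receives the data and may use randomness and unlimited computation. It accesses the model by evaluating the maps in (1) at adaptively chosen points, and its *cost* is the number of evaluations. Algorithm 1 costs $O(\ell MN)$ per time step.

## 3 Main results

### 3.1 Assumptions

The following conditions are imposed for every $n$ and all values of the data.

**(A1)** The map $x\mapsto f_n(x)$ is $\rho$-Lipschitz, where $0<\rho<1$.

**(A2)** The map $x\mapsto h_n(x)$ is $\varepsilon$-Lipschitz, where $0<\varepsilon\le1$.

In Example 2, (A1) is the contraction condition of Kelly and Stuart (2016). We assume no smoothness, convexity or spatial structure.

### 3.2 Lower bound

Our main result is proved in Appendix A. Its parameters are left free so that one construction gives both corollaries below.

**Proposition 1 (intractability).** *There is an absolute constant $C_0$ with the following property. Let $0<\kappa\le\rho\le1/2$, $\varepsilon\in(0,1]$, $L\ge2$ and $w\in\mathbb N$. Put $b=\lceil(11/(\kappa\rho^{w+1}))^2\rceil$, and suppose that*

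$$
L^w\ge\frac{6000\,b}{\kappa\varepsilon},\qquad \log d\ge\frac{C_0b^2}{\varepsilon^2}. \tag{3}
$$

*Then there are an integer $k\ge d^{1/(200b)}$ and a finite family of models (2), differing only in $h$, that satisfy (A1)–(A2), $\|A\|\le L$, $\|B\|\le\rho$ and $\operatorname{Lip}(f)\le\kappa$. For every $n\ge\log d$, the following hold.*

1. *In every model of the family, $\mathbb E[\operatorname{var}(X_{n,1}\mid Y_{1:n})]\le2$, and the marginal filter depends only on the last $\log d$ observations.*
2. *For every algorithm of cost at most $2^{k/2}$, there is a model of the family in which its estimate of $X_{n,1}$ has the correct sign with probability at most $0.52$ and has mean square error at least $k$.*
3. *No algorithm of that cost samples the marginal filter within expected total variation distance $2/5$ in every model of the family.*

*These conclusions persist if each $Y_n$ is observed with additional independent $\mathrm N(0,\tau^2I)$ noise, $\tau\le1$.*

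**Corollary 1 (vanishing gain).** *Fix $\rho\in(0,1)$.*

1. *If $\varepsilon\le1$ and $\varepsilon^2\log d\ge C$, the conclusions of Proposition 1 hold with cost $\exp(d^c)$, mean square error $d^c$ and $\|A\|\le C/\varepsilon$.*
2. *If $\varepsilon=(\log d)^{-\vartheta}$ with $0\le\vartheta<1/2$ and $d$ is large, they hold with $k\ge\exp\sqrt{\log d}$ and with $\|A\|$ bounded in terms of $\rho$ and $\vartheta$ alone.*

*Proof.* We may decrease $\rho$ to at most $1/2$. Take $\kappa=\rho$. For Part 1, take $w=1$ and $L=6000b/(\rho\varepsilon)$.

For Part 2, take $L=\rho^{-2-q}$, with $q$ so large that $\vartheta(2+4/q)<1$. The least $w$ satisfying the first condition in (3) gives $b=O(\varepsilon^{-2/q})$. For large $d$, the second condition then holds and $200b\le\sqrt{\log d}$. ∎

**Corollary 2 (small perturbations of linear models).** *For every $\varepsilon\in(0,1/2]$ there is $c(\varepsilon)>0$ such that, for all large $d$, the conclusions of Proposition 1 hold with cost $\exp(d^{c(\varepsilon)})$ and mean square error $d^{c(\varepsilon)}$, for models (2) with*

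$$
\|A\|\le8,\qquad\|B\|\le\tfrac12,\qquad\operatorname{Lip}(f)\le\varepsilon,\qquad\operatorname{Lip}(h)\le\varepsilon.
$$

*Proof.* Take $\rho=1/2$, $\kappa=\varepsilon$ and $L=8$. Since $b\le485\cdot4^w/\varepsilon^2$, the first condition in (3) holds for some $w=w(\varepsilon)$. The second holds for large $d$. ∎

The unperturbed model in Corollary 2 has a filter covariance of norm at most $4/3$. Its matrix $A$ has large transient growth, which the construction uses, but that growth is confined to observed coordinates.

### 3.3 Matching upper bound

The next result, proved in Appendix B, shows that the order $1/\sqrt{\log d}$ in Corollary 1 cannot be lowered.

**Proposition 2 (tractability).** *Assume (A1)–(A2). Let $\delta\in(0,1/2]$ and $\varepsilon^2\log(dT/\delta)\le c$. Run Algorithm 1 with $\ell=\lceil C\log(dT/\delta)\rceil$, $M=\lceil Cd\ell^2\rceil$ and $N=48M\ell$. Then, for data drawn from the model,*

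$$
\mathbb E\Big[\max_{n\le T}\|\hat\pi_n-\pi_n\|\Big]\le\delta .
$$

*The cost per time step is $O(d^2\log^6(dT/\delta))$.*

For instance, take $T=d$ and $\delta=1/3$. The worst-case cost of sampling the filter under (A1)–(A2) is polynomial when $\varepsilon^2\log d\le c$, and at least $\exp(d^c)$ when $\varepsilon^2\log d\ge C$.

## 4 Comparison with MCMC-PFs

The asymptotic variance found by Finke et al. (2018) is a sum of particle filter variances, each multiplied by an integrated autocorrelation time. In model (1), ancestors and mutations can be drawn exactly, so all these autocorrelation times can be made equal to $1$. Proposition 1 shows that this ideal situation does not ensure tractability, even together with contraction and a short memory. The obstruction applies equally to tempering, block moves and particle flows.

Below the threshold, it matters that Algorithm 1 moves the ancestors, whereas an MCMC-PF selects among stored ones. The following simple form of the collapse phenomenon (Bickel et al., 2008; Snyder et al., 2015) makes this precise.

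**Proposition 3 (stored ancestors).** *Let $X_1=U_1$, $h_2(x)=\varepsilon x$ and $f_2(x)=\rho x$, and put $a=\rho^2\varepsilon^2d$. Let $\xi^1,\dots,\xi^N$ be independent of $Y_2$, and let the index $I$ be chosen by any rule based on them and on $Y_2$. If $\hat X_2\sim\mathrm N(\rho\xi^I,\mathrm{Id})$, the expected total variation distance between the laws of $\hat X_2$ and $X_2$ given $Y_2$ is at least $1-28/a-Ne^{-a/48}$.*

*Proof.* Consider the event $\{\langle x,Y_2\rangle\ge\rho\varepsilon d/2,\ |x|^2\le3d\}$. For $x=X_2$, Chebyshev's inequality bounds the probability of its complement by $20/a+8/d$.

Write $\hat X_2=\rho\xi^I+\zeta$. Each candidate $\rho\xi^i+\zeta$ is independent of $Y_2\sim\mathrm N(0,(1+\varepsilon^2)\mathrm{Id})$, so it satisfies the event with probability at most $e^{-a/48}$. A union bound concludes. ∎

With stored ancestors, polynomial cost is thus lost once $\varepsilon^2\gg(\log d)/d$. Moving a logarithmic number of ancestors extends it to $\varepsilon^2\asymp1/\log d$, and no method extends it further over the whole class.

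## 5 Conclusion

For contracting Gaussian fully adapted flows with feedback, filtering has a computational threshold at gain of order $1/\sqrt{\log d}$. Sequential MCMC with a short window reaches this threshold up to a constant factor.

Two questions remain open here. We do not know whether a small constant gain suffices without feedback, or in Example 2. Also, Proposition 2 covers horizons up to order $\exp(c/\varepsilon^2)$ rather than all horizons. We have not optimised any constants, and they are far from practical values.

## Appendix A. Construction of the hard models

The model is a pipeline of layers, each a set of hidden and observed coordinates. At time $n$, a layer equals a fixed function of the preceding layer at time $n-1$, plus standard Gaussian noise. The first layer and all unused coordinates are pure noise. Below, "noise" always means a fresh standard Gaussian variable.

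Keeping the blocks that pass a public agreement test is reminiscent of advantage distillation (Maurer, 1993). Encoding an inversion problem in sign patterns follows Gupta et al. (2024). The work lies in producing widely separated signs from Gaussian noise with contractions and weak observations.

### A.1 The amplifier

An amplifier at level $g\ge1/2$ reads $m$ blocks of $b$ hidden coordinates and returns one hidden coordinate $w+2$ steps later. Put

$$
\varsigma^2=\sum_{l=0}^wL^{-2l}\le2,\qquad s=\frac{\varepsilon g}{\varsigma},\qquad\omega=\frac{s}{1000b},\qquad m=\big\lceil3e^{2b+9b^2/s^2}\big\rceil,
$$

and let $E=[g,\infty)^b\cup(-\infty,-g]^b$.

**Measurement.** Each block $x\in\mathbb R^b$ produces one hidden coordinate $z$ and one observed coordinate $y$:

$$
z=\frac{\rho}{\sqrt b}\sum_{l=1}^bx_l+\text{noise},\qquad y=\varepsilon\operatorname{dist}(x,E)+\text{noise}.
$$

**Delay.** For $w$ steps, the pair is passed to the next layer by $(z,y)\mapsto(\rho z,Ly)+\text{noise}$. Write $(z,y)$ for the final pair and put $\bar y=y/(\varsigma L^w)$. Then

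$$
z=\frac{\rho^{w+1}}{\sqrt b}\sum_lx_l+\zeta,\qquad\bar y=\frac sg\operatorname{dist}(x,E)+\zeta', \tag{4}
$$

where $x,\zeta,\zeta'$ are independent, $\zeta'\sim\mathrm N(0,1)$, and $\zeta$ is centred Gaussian with variance at most $4/3$.

**Selection.** Given a threshold $t$ and the $m$ pairs $(z_i,\bar y_i)$, put

$$
\chi_i=\min\Big\{1,\ \frac{(t-\bar y_i)_+}{\omega},\ \min_{l<i}\frac{(\bar y_l-t)_+}{\omega}\Big\}.
$$

The output is

$$
\frac\kappa2\sum_{i=1}^m\chi_i\operatorname{clip}(z_i)+\text{noise}, \tag{5}
$$

where clip is the projection onto $[-6g/\kappa,6g/\kappa]$.

At most one $\chi_i$ is nonzero. Almost everywhere, the gradient of (5) therefore has norm at most $\kappa/2$ in the variables $z_i$. In the variables $y_i$, its norm is at most

$$
\frac{3g}{\omega\varsigma L^w}=\frac{3000b}{\varepsilon L^w}\le\frac\kappa2,
$$

by (3). So the selection map is $\kappa$-Lipschitz, whatever the level $g$.

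**Lemma 1 (doubling).** *Suppose that the inputs are independent copies of a symmetric variable $\xi$ with $\mathbb P(|\xi|\ge g)\ge1/2$. For a suitable deterministic $t$, the output $\xi'$ is symmetric and $\mathbb P(|\xi'|\ge2g)\ge1/2$.*

*Proof.* Reversing the signs of all inputs and all hidden noises reverses the output and leaves every observed coordinate unchanged. This gives symmetry.

*A low reading certifies alignment.* A block lies in $E$ with probability at least $4^{-b}$. Put $t_0=s/2-2b/s$. If $\bar y\le t_0$ and $a\ge s$, then

$$
\frac{\gamma(\bar y-a)}{\gamma(\bar y)}=e^{\bar ya-a^2/2}\le e^{\bar ys-s^2/2}\le e^{-2b}.
$$

By (4) and Bayes' rule,

$$
\mathbb P(\operatorname{dist}(x,E)\ge g\mid\bar y)\le4^be^{-2b}\le0.05\qquad\text{whenever }\bar y\le t_0. \tag{6}
$$

*Choice of threshold.* Let $F$ be the distribution function of $\bar y$. Put $t_j=t_0-2j\omega$ and $j_*=\lfloor250b+500b^2/s^2\rfloor$, so that $t_{j_*}\ge-3b/s$. Since $\mathbb P(\zeta'\le-r)\ge e^{-r^2-2}$ for $r\ge0$,

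$$
F(t_{j_*})\ge4^{-b}e^{-9b^2/s^2-2}\ge e^{-2b-9b^2/s^2}\ge e^{-j_*/10}.
$$

Hence $F(t_{j+1})\ge e^{-1/10}F(t_j)$ for some $j<j_*$. Take $t=t_j-\omega$. Then

$$
t+\omega\le t_0,\qquad F(t-\omega)\ge0.9F(t+\omega),\qquad mF(t+\omega)\ge3.
$$

*Success probability.* Each of the following events has at least the stated probability, conditionally on the preceding ones.

1. Some block has $\bar y_i\le t+\omega$, with probability $1-e^{-3}\ge0.95$. Let $I$ be the first such block. It is distributed as a block conditioned on $\bar y\le t+\omega$.
2. We have $\bar y_I\le t-\omega$, with probability $0.9$. Then $\chi_I=1$.
3. Block $I$ is within distance $g$ of $E$, with probability $0.95$ by (6). The first term of $z_I$ in (4) then has modulus at least $\rho^{w+1}g(\sqrt b-1)\ge10g/\kappa\ge6g/\kappa+2$.
4. The noise $\zeta$ moves $z_I$ towards zero by at most $2$, with probability $0.95$. The first term of (5) then equals $\pm3g$.
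5. The last noise moves the output towards zero by at most $g$, with probability $0.69$, because $g\ge1/2$.

The product of these bounds exceeds $1/2$. ∎

### A.2 The full pipeline

Put

$$
i_0=\Big\lfloor\frac{\log d}{130b}\Big\rfloor,\qquad k=2^{i_0},\qquad J=12i_0+1,\qquad G=2^{J-1}=k^{12}.
$$

If $C_0$ is large, then $k\ge d^{1/(200b)}$, and $k$ exceeds $1/\varepsilon$, $1/\kappa$ and any prescribed absolute constant.

Arrange amplifiers in trees with $J$ stages, at levels $g_j=2^{j-2}$ for $1\le j\le J$. The leaves are standard Gaussian, so they satisfy the hypothesis of Lemma 1 with $g_1=1/2$. Choosing the thresholds stage by stage, we obtain a symmetric root whose modulus is at least $G$ with probability at least $1/2$. We use $kG$ disjoint trees, followed by two more layers.

**Summation layer.** Divide the roots into $k$ groups of size $G$. Let $v_i$ be $\rho/\sqrt G$ times the sum of the $i$th group, plus noise.

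By Chebyshev's inequality, at least $G/4$ roots of a group have modulus at least $G$, except with probability $4/G$. Erdős (1945) showed that a sum of $q$ numbers of modulus at least $G$, with independent uniform signs, falls in a given open interval of length $2G$ with probability at most $q^{-1/2}$. Conditioning on everything but the signs of these roots gives

$$
\mathbb P(|v_i|<k^2)\le\mathbb P(|v_i|<\rho\sqrt G)\le6k^{-6}. \tag{7}
$$

**Final layer.** The family of models is indexed by the permutations $\Pi$ of $\{-1,1\}^k$. Put $a(v)=\min(k^2,|v_1|,\dots,|v_k|)$. The final layer has $k$ observed coordinates and one hidden coordinate:

$$
y^*=\frac{\varepsilon a(v)}{\sqrt k}\,\Pi(\operatorname{sign}v)+\text{noise},\qquad x^*=\kappa\,a(v)\operatorname{sign}(v_1)+\text{noise}.
$$

We number the coordinates so that $x^*$ is $X_{n,1}$. The two maps are $\varepsilon$-Lipschitz and $\kappa$-Lipschitz, respectively, within each orthant. They vanish on its boundary, so the same bounds hold globally.

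**Assumptions.** The matrix $B$ collects the normalised sums and the hidden delays. The matrix $A$ collects the observed delays. The map $f$ collects the selections and $x^*$, and $h$ collects the measurements and $y^*$. Within each of these four maps, the pieces read disjoint sets of coordinates and write to disjoint sets. Moreover, $B$ and $f$ read disjoint hidden coordinates and write to disjoint ones. This gives the stated norm bounds and (A1)–(A2).

**Size.** An amplifier at stage $j$ has at most $\exp\{3b+18b^2/(\varepsilon g_j)^2\}$ inputs, and $\sum_jg_j^{-2}\le16/3$. The first layer is the largest, and it has at most $kG\exp(3bJ+96b^2/\varepsilon^2)$ coordinates. The number of layers is

$$
J(w+2)+3\le Jb\le(\log d)/10.
$$

The total number of hidden coordinates, and likewise of observed ones, is thus at most $\exp(5bJ+96b^2/\varepsilon^2)\le d$.

### A.3 Proof of Proposition 1

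Group the variables into *waves*, according to the time index minus the layer index. For fixed $\Pi$, different waves depend on disjoint sets of noises and are independent. Each wave lasts fewer than $\log d$ steps, which proves the statement about memory. For $n\ge\log d$, the wave that ends at time $n$ has passed through every layer. Let $v$ be its summation layer and put $\Sigma=\operatorname{sign}v$.

*Part 1.* By (7), $a(v)=k^2$ except with probability $6k^{-5}$. In that case each coordinate of $y^*$ has a mean of modulus $\varepsilon k^{3/2}\ge\sqrt k$. Thus $\hat\Sigma=\Pi^{-1}(\operatorname{sign}y^*)$ equals $\Sigma$, except with a further probability $ke^{-k/4}$. This bound allows for additional noise of variance at most $1$. The estimator $\kappa k^2\hat\Sigma_1$ has mean square error at most

$$
1+4k^4\big(6k^{-5}+ke^{-k/4}\big)\le2,
$$

and the conditional mean does at least as well. We also record that, in every model of the family,

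$$
\mathbb P\big(\operatorname{sign}X_{n,1}=\Sigma_1,\ |X_{n,1}|\ge k/2\big)\ge0.99. \tag{8}
$$

*Part 2.* Draw $\Pi$ uniformly at random. Within any wave, reverse the noise of $v_i$ and all hidden noises in the trees that feed it. This reverses $v_i$. It leaves unchanged the other coordinates of $v$ and all observations outside the final layer.

The sign vectors of the waves are therefore independent and uniform. They are also independent of the amplitudes $a(v)$, of those observations, and of the final-layer noises. Given $\Pi$, their images under $\Pi$ have the same properties. Hence the pair $(Y_{1:n},\Theta)$, where $\Theta=\Pi(\Sigma)$, is independent of $\Pi$.

Give the algorithm $\Theta$, the exact values $Y_{1:n}$, and the whole construction except $\Pi$. One evaluation of the model can be answered with one value of $\Pi$. We may thus suppose that the algorithm queries $\Pi$ at $Q\le2^{k/2}$ distinct points.

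It queries $\Sigma=\Pi^{-1}(\Theta)$ with probability $Q/2^k$. Otherwise, given all it has seen, $\Sigma$ is uniform on the remaining points. It therefore guesses $\Sigma_1$ with probability at most

$$
\frac Q{2^k}+\Big(1-\frac Q{2^k}\Big)\frac{2^{k-1}}{2^k-Q}\le\frac12+2^{-k/2}\le0.51 .
$$

This bound on the average over $\Pi$ holds for some fixed $\Pi$. In that model, (8) shows that the sign of $X_{n,1}$ is guessed with probability at most $0.52$. It also shows that the mean square error is at least $0.47k^2/4\ge k$.

*Part 3.* By Part 1, the first coordinate of an exact draw from the marginal filter has mean square error at most $4$. By (8), it has the correct sign with probability at least $0.98$. A sampler with expected total variation error $2/5$ would achieve at least $0.58$, contradicting Part 2. ∎

## Appendix B. Convergence proofs

We prove a weak Poincaré inequality (Röckner and Wang, 2001) for the posteriors $\mu_t$, by induction on the gain. The use of such inequalities for annealing follows Huang et al. (2024). Controlling covariances through third moments, and variances through covariances, is the method of stochastic localisation (Eldan, 2013; Chen and Eldan, 2022). The Gibbs kernel in Lemma 4 is the proximal sampler (Chen et al., 2022), which Davies et al. (2026) also use to derive weak inequalities. Symbols introduced in Appendix A are reused with new meanings.

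### B.1 Notation and elementary bounds

We may assume that $\rho\ge1/2$ and $\varepsilon\le1-\rho$. Put $D=\max(dT,2)$, and write $a\lesssim b$ for $a\le CD^Cb$. Let $\mathcal C(\varepsilon)$ be the class of models satisfying (A1)–(A2) with horizon at most $T$. Let $\mathcal F_t$ be generated by the observation paths up to time $t$. A subscript $t$ on $\mathbb E$, var or cov denotes conditioning on $\mathcal F_t$.

For fixed data, $u\mapsto x_{1:T}(u)$ is $(1-\rho)^{-1}$-Lipschitz. Hence $H(u)=(h_n(x_{n-1}(u)))_n$ has Lipschitz constant at most $\varepsilon/(1-\rho)\le1$. The *final posterior* is $\mu(du)\propto\gamma(du)e^{-|Y-H(u)|^2/2}$.

The class has three closure properties.

- **(C1)** Each $\mu_{n-1+r}$ is the final posterior of a model in $\mathcal C(\varepsilon)$. To see this, multiply $h_n$ by $\sqrt r$ and set the later observation maps to zero.
- **(C2)** Given $(U_{1:q},Y_{1:q})$, the remaining steps form a model in $\mathcal C(\varepsilon)$.
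- **(C3)** Write $U=Z+\sqrt v\,U'$, with independent $Z\sim\mathrm N(0,(1-v)I)$ and $U'\sim\gamma$. Given $Z$, the states $X_n/\sqrt v$ form a model in $\mathcal C(\varepsilon\sqrt v)$ driven by $U'$.

For $K\in[1,2]$, the *defect* $\Delta_K(\nu)\in[0,1]$ of a probability measure $\nu$ is the least number such that

$$
\operatorname{var}_\nu\varphi\le K\nu(|\nabla\varphi|^2)+\Delta_K(\nu)\,\nu(\varphi^4)^{1/2}
$$

for all locally Lipschitz $\varphi\in L^4(\nu)$. Our measures have positive continuous densities, so countably many test functions suffice and the defect is measurable. It does not increase when we pass to a marginal. Let $\mathfrak d_K(\varepsilon)$ be the supremum of $\mathbb E\Delta_K(\mu)$ over $\mathcal C(\varepsilon)$.

It suffices to test bounded functions:

$$
\operatorname{var}_\nu\varphi\le K\nu(|\nabla\varphi|^2)+e\ \text{ whenever }|\varphi|\le1\quad\Longrightarrow\quad\Delta_K(\nu)\le4\sqrt e. \tag{9}
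$$

Indeed, if $\nu(\varphi^4)=1$ and $0<e\le1$, truncating $\varphi$ at $\pm e^{-1/4}$ lowers its variance by at most $3\sqrt e$.

Put $e(\nu)=\Delta_K(\nu)\{2+\nu(|u|^4)^{1/2}\}$. Testing linear functions gives $\|\operatorname{cov}_\nu(u)\|\le K+e(\nu)$. The same test and the Cauchy–Schwarz inequality give

$$
|\operatorname{cov}_\nu(\varphi,u)|^2\le\min\{K^2\nu(|\nabla\varphi|^2),\,K\nu(\varphi^2)\}+e(\nu)\,\nu(\varphi^4)^{1/2}. \tag{10}
$$

**Lemma 2 (very small gain).** *For $\eta\in(0,1/2]$, $\mathfrak d_{1+\eta/2}(\varepsilon)\le C2^De^{-c\eta/\varepsilon}$.*

*Proof.* Put $r^2=\eta(1-\rho)/(24\varepsilon)$. If $|Y-H(0)|\le2r$, the log-likelihood oscillates by at most $\eta/4$ on the ball $\{|u|\le r\}$. The standard Gaussian conditioned on a ball has Poincaré constant at most $1$. By the bounded perturbation principle (Holley and Stroock, 1987), $\mu$ conditioned on the ball has constant at most $e^{\eta/4}\le1+\eta/2$.

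The hypothesis of (9) therefore holds with $e=4\mu(|u|>r)+\mathbf 1\{|Y-H(0)|>2r\}$. Since $|Y-H(0)|\le|U|+|W|$, we have $\mathbb Ee\le6\cdot2^{D/2}e^{-r^2/4}$. ∎

**Lemma 3 (neighbouring posteriors).** *Let $\lambda\ge1$, let $M\ge C\lambda(D+\lambda)$ be an integer, and put $\nu_k=\mu_{k/M}$. There is an $\mathcal F_{(k+1)/M}$-measurable $r_k\ge0$ with $\mathbb Er_k\le Ce^{-\lambda}$ such that, for all $0\le\varphi\le1$,*

$$
\nu_k(\varphi)\le1.1\,\nu_{k+1}(\varphi)+2r_k,\qquad\nu_{k+1}(\varphi)\le1.1\,\nu_k(\varphi)+2r_k .
$$

*Proof.* Let $g(u)$ be the block of $H(u)-H(0)$ currently being observed, so that $|g(u)|\le|u|$. Let $\xi\sim\mathrm N(0,I/M)$ be the noise increment. Then $d\nu_{k+1}/d\nu_k\propto e^{l}$, where

$$
l(u)=\langle\xi+g(U)/M,\,g(u)\rangle-|g(u)|^2/(2M).
$$

Put $S=\{|l|\le0.02\}$ and $r_k=\nu_k(S^c)+\nu_{k+1}(S^c)$. Then $\mathbb Er_k=\mathbb P(\tilde U\notin S)+\mathbb P(U\notin S)$, where $\tilde U$ is a conditionally independent draw from $\nu_k$.

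Both $U$ and $\tilde U$ are standard Gaussian, and the pair is independent of $\xi$. Each has norm at most $2\sqrt{D+\lambda}$, except with probability $e^{-\lambda}$. A Gaussian tail bound now gives $\mathbb Er_k\le Ce^{-\lambda}$. The two measures conditioned on $S$ have a density ratio within $e^{\pm0.04}$, which gives the two inequalities. ∎

### B.2 Increasing the gain

From now on, $K=2/(1+\rho)$ and $\theta=\rho K<1$.

**Lemma 4.** *For each $R\ge2$ there is $\eta\in(0,K-1]$, depending only on $R$ and $\rho$, such that $\mathfrak d_{1+\eta}(\varepsilon/R)\le\delta$ implies $\mathfrak d_K(\varepsilon)\lesssim\delta^{1/40}$. Here the constants may also depend on $R$.*

*Proof.* We may suppose that $\delta>0$ is smaller than any fixed constant. Take $v=R^{-2}$ in (C3). Given $U$ and the data, $Z$ has law $\mathrm N((1-v)U,v(1-v)I)$.

Let $G_t$ be the kernel that draws $Z$ given $U$, and then $U$ given $(Z,\mathcal F_t)$. It is $\mu_t$-reversible and positive semidefinite. Its Dirichlet form is $\mathcal E_t(\varphi)=\mathbb E_t\operatorname{var}_t(\varphi\mid Z)$.

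*Step 1: gradients contract.* Let $|\varphi|\le1$ and put $\psi(z)=\mathbb E_t[\varphi\mid Z=z]$. Then $\nabla\psi=v^{-1/2}\operatorname{cov}_t(\varphi,U'\mid Z)$. Apply the definition of the defect and (10), with constant $1+\eta$, to the law of $U'$ given $(Z,\mathcal F_t)$. This gives

$$
\mathcal E_t(\varphi)\le(1+\eta)v\,\mu_t(|\nabla\varphi|^2)+e_t,\qquad\mathbb E_t|\nabla\psi(Z)|^2\le(1+\eta)^2\mu_t(|\nabla\varphi|^2)+e_t .
$$

Here $e_t$ does not depend on $\varphi$, and $\mathbb Ee_t\lesssim\delta^{1/2}$ by (C1) and (C3).

Since $\nabla G_t\varphi=(1-v)\mathbb E_t[\nabla\psi(Z)\mid U]$,

$$
\mu_t(|\nabla G_t\varphi|^2)\le q^2\mu_t(|\nabla\varphi|^2)+e_t,\qquad q=(1-v)(1+\eta).
$$

The Gaussian Poincaré inequality for $Z$ given $U$ gives

$$
\operatorname{var}_t\varphi-\operatorname{var}_tG_t\varphi=\mathcal E_t(\varphi)+\mathbb E_t\operatorname{var}_t(\psi(Z)\mid U)\le(1+\eta)^2v(2-v)\mu_t(|\nabla\varphi|^2)+2e_t .
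$$

Choose $\eta$ so small that $q<1$ and $(1+\eta)^2v(2-v)/(1-q^2)\le K$. This is possible because the ratio tends to $1$ as $\eta\to0$. Summing over $J=\lceil C\log(1/\delta)\rceil$ iterations, we obtain

$$
\operatorname{var}_t\varphi\le K\mu_t(|\nabla\varphi|^2)+CJe_t+\operatorname{var}_tG_t^J\varphi. \tag{11}
$$

For merely measurable $|\varphi|\le1$, we have $|\nabla G_t\varphi|\le R$, and hence $\mathcal E_t(G_t^J\varphi)\le C(\delta+e_t)$. Put $\beta=\delta^{1/8}$. Let $\Gamma_t$ be the event that this last bound is at most $(\beta/4)^2$. Then $\mathbb P(\Gamma_t^c)\lesssim\delta^{1/4}$.

*Step 2: bottlenecks.* It remains to rule out that $\mu_t$ splits into nearly disconnected parts. Put $Q_t(S)=\mathcal E_t(\mathbf 1_S)$, the stationary flow out of $S$. It is subadditive under unions. Put also $\mu_t^*(S)=\min\{\mu_t(S),\mu_t(S^c)\}$ and

$$
m_t=\sup\{\mu_t^*(S):Q_t(S)<\beta\}.
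$$

The supremum may be taken over a countable generating algebra, so near-maximisers can be chosen measurably.

On $\Gamma_t$, the layer-cake formula and the Cauchy–Schwarz inequality give, for $|\varphi|\le1$,

$$
\int Q_t(\{G_t^J\varphi>a\})\,da\le\mathcal E_t(G_t^J\varphi)^{1/2}\le\beta/4. \tag{12}
$$

Take $\varphi=\mathbf 1_S$. For some $a\in[1/3,2/3]$, the level set $S'$ in (12) has $Q_t(S')<\beta$. Moreover,

$$
\mu_t(S\triangle S')\le9\mu_t\big((\varphi-G_t^J\varphi)^2\big)\le9JQ_t(S),
$$

where the second inequality follows from the spectral theorem. Thus, on $\Gamma_t$,

$$
\mu_t^*(S)\le m_t+9JQ_t(S)\qquad\text{for all }S. \tag{13}
$$

For $|\varphi|\le1$, the variance of $G_t^J\varphi$ is at most twice its mean absolute deviation from a median. That deviation equals $\int\mu_t^*(\{G_t^J\varphi>a\})\,da$. By (12) and (13),

$$
\operatorname{var}_tG_t^J\varphi\le4m_t+5J\beta\qquad\text{on }\Gamma_t. \tag{14}
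$$

*Step 3: $m_t$ is almost a supermartingale.* Use the grid of Lemma 3 with $\lambda=\log(1/\delta)$ and $M=\lceil C\lambda(D+\lambda)\rceil$, and index all quantities by $k$ instead of $k/M$. The kernel $G_0$ is a Gaussian autoregression with spectral gap $v$, so $m_0\le2\beta/v$. Put $p=\lceil\beta^{-1/2}\rceil$. As $\delta$ is small, $36Jp\beta\le0.05$.

Condition on $\mathcal F_k$, and suppose that $\Gamma_k$ holds and $m_k\le0.1$. Choose an $\mathcal F_{k+1}$-measurable set $S$ with

$$
Q_{k+1}(S)<\beta,\qquad m_{k+1}-\beta\le\nu_{k+1}(S)\le1/2.
$$

Replace $S$ by the empty set if $r_k>\beta$.

Now $Q_k(S)$ is the minimum over $0\le\psi\le1$ of the mean of $(\mathbf 1_S(u)-\psi(Z))^2$ when $u\sim\nu_k$. The law of $Z$ given $u$ does not depend on $k$. Lemma 3 therefore gives $Q_k(S)\le4\beta$ and $\nu_k(S)\le0.6$.

Let $S_1,\dots,S_p$ be copies of $S$ that, given $\mathcal F_k$, are independent of each other and of $\mathcal F_{k+1}$. Every union $\bar S_j=S_1\cup\dots\cup S_j$ has $Q_k(\bar S_j)\le4p\beta$. By (13), its mass under $\nu_k$ is either at most $m_k+36Jp\beta\le0.15$ or at least $0.85$. Each new set adds at most $0.6$, so the second case never occurs. Hence

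$$
\nu_k(\bar S_p)\le m_k+36Jp\beta .
$$

Since $\nu_k$ is a martingale, $\mathbb E_k\nu_{k+1}(\bar S_p)=\mathbb E_k\nu_k(\bar S_p)$. A fixed point belongs to $S\setminus\bar S_p$ with probability at most $\max_{0\le a\le1}a(1-a)^p\le1/p$. Applying Lemma 3 to $S\setminus\bar S_p$ yields

$$
\mathbb E_km_{k+1}\le m_k+36Jp\beta+1.1/p+3\beta+\mathbb P(r_k>\beta\mid\mathcal F_k).
$$

Consequently, $\mathbb E\min(m_k,0.1)$ increases by $\lesssim\lambda\delta^{1/16}$ per step. There are $MT\lesssim\lambda^2$ steps, and $m_k\le5\min(m_k,0.1)$. Thus $\mathbb Em_k\lesssim\delta^{1/20}$ throughout. Combining (11), (14) and (9) at the final time proves the lemma. ∎

### B.3 Decay of correlations and covariance bound

Lemma 4 increases the gain but weakens the Poincaré constant from $1+\eta$ to $K$. The next two lemmas will restore it.

In this subsection, $\delta\in(0,1)$ is an upper bound on $\mathfrak d_K(\varepsilon)$, and the model lies in $\mathcal C(\varepsilon')$ for some $\varepsilon'\le\varepsilon$. Call a random variable *moderate* if each of its moments is $\lesssim1$, with constants depending on the order. Call it *negligible* if it is also nonnegative and has mean $\lesssim\delta^\alpha$ for an absolute constant $\alpha>0$.

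By Hölder's inequality, negligibility is preserved under fixed positive powers, conditional expectations, products with nonnegative moderate variables, and sums of $\lesssim1$ terms. We take powers and products only an absolutely bounded number of times. Below, $e$ denotes a negligible variable that may change from line to line but never depends on a test function.

Fix $t\in(n,n+1]$ with $n\ge1$. For $p\le n$, put

$$
\bar h_p(x)=\mathbb E_t[h_{n+1}(X_n)\mid X_p=x]-\mathbb E_t[h_{n+1}(X_n)].
$$

**Lemma 5.** *For $1\le q\le p\le n$ and every $\psi$ of polynomial growth,*

$$
\|\nabla\bar h_p(X_p)\|^2\le\varepsilon'^2\theta^{2(n-p)}+e,\qquad\|\operatorname{cov}_t\bar h_p(X_p)\|\le C\varepsilon'^2\theta^{2(n-p)}+e, \tag{15}
$$

$$
\operatorname{var}_t\mathbb E_t[\psi(X_p)\mid X_q]\le C\theta^{2(p-q)}\operatorname{var}_t\psi(X_p)+e\,\mathbb E_t[\psi(X_p)^4]^{1/2}. \tag{16}
$$

*Proof.* Given $\mathcal F_t$, the states $X_{1:n}$ form a Markov chain. Its kernels are

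$$
P_j(x,dx')\propto\gamma(x'-f_j(x))\,\beta_j(x')\,dx',
$$

where $\beta_j\le1$ is the likelihood of the later observations. By Jensen's inequality, $-\log\beta_j$ grows at most quadratically. So $P_j$ preserves polynomial growth, and we may differentiate under the integral.

The gradient of $P_j\psi$ with respect to $f_j(x)$ is the conditional covariance of $\psi(X_j)$ and $U_j$. By (C1) and (C2), the law of $U_j$ given $(X_{j-1},\mathcal F_t)$ has a negligible defect. By (10) and (A1),

$$
|\nabla P_j\psi|^2\le\min\{\theta^2P_j(|\nabla\psi|^2),\,2P_j(\psi^2)\}+e_jP_j(\psi^4)^{1/2},
$$

where $e_j(X_{j-1})$ is negligible. The first bound in the minimum requires $\psi$ to be locally Lipschitz.

Put $P=P_{q+1}\cdots P_p$ for $q<p$. Iterating, and using the Cauchy–Schwarz and Jensen inequalities in the error terms, we obtain at the point $X_q$

$$
|\nabla P\psi|^2\le\min\{\theta^{2(p-q)}P(|\nabla\psi|^2),\,2\theta^{2(p-q-1)}P(\psi^2)\}+eP(\psi^4)^{1/2}. \tag{17}
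$$

Here $e=\sum_{q<j\le p}\mathbb E_t[e_j(X_{j-1})^2\mid X_q]^{1/2}$.

The first bound in (15) is immediate for $p=n$. Otherwise it follows from (17), applied between times $p$ and $n$ to the projections of $\bar h_n$ on unit vectors. These projections are $\varepsilon'$-Lipschitz and dominated by a moderate variable.

For the other two claims, apply the weak Poincaré inequality of $\mu_t$ to functions of a single state, recalling that each $x_j(u)$ is $C$-Lipschitz. For (16), first centre $\psi$ and use the second bound in (17). The case $p=q$ of (16) is trivial. ∎

**Lemma 6.** *For $x>0$ and $b\ge C\varepsilon'^2$, the final posterior satisfies*

$$
\mathbb P(\|\operatorname{cov}_\mu(u)\|>1+x)\lesssim e^{-x^2/(2b)}+\delta^\alpha/b,
$$

*where $\alpha>0$ is an absolute constant.*

*Proof.* The posterior does not change on $[0,1]$. For $t\in(n,n+1]$, write $\bar U=U-\mathbb E_tU$, and abbreviate $\bar h_p(X_p)$ to $\bar h_p$. The Kushner–Stratonovich equation (Bain and Crisan, 2009) reads $d\mu_t(\varphi)=\mathbb E_t[\varphi\bar h_n]\cdot dB_t$, where $B$ is the innovation Brownian motion. By Itô's formula,

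$$
d\operatorname{cov}_tU=\sum_i\Xi_i\,dB_t^i-\mathbb E_t[\bar U\bar h_n^{\top}]\,\mathbb E_t[\bar U\bar h_n^{\top}]^{\top}dt,\qquad\Xi_i=\mathbb E_t[\bar U\bar U^{\top}\bar h_{n,i}].
$$

Thus $\operatorname{cov}_\mu(u)\preceq I+\mathcal M$, where $\mathcal M=\int\sum_i\Xi_i\,dB^i$. We bound the quadratic variation of this martingale. For a vector $w=w_{1:T}$,

$$
\Big(\sum_i|\Xi_iw|^2\Big)^{1/2}=\sup_{\|\mathsf N\|_{\mathrm{HS}}\le1}\operatorname{cov}_t\big(\langle w,U\rangle,\ \bar U^{\top}\mathsf N\bar h_n\big),
$$

where HS denotes the Hilbert–Schmidt norm. The blocks $U_p$ with $p>n$ are independent of the others and contribute nothing. Let $\mathsf N_I$ denote the rows of $\mathsf N$ that belong to the blocks in $I$.

For $I\subseteq\{1,\dots,p\}$, the gradient of $\bar U_I^{\top}\mathsf N_I\bar h_p$ has norm at most $|\mathsf N_I\bar h_p|+C\|\nabla\bar h_p\|\,|\mathsf N_I^{\top}\bar U_I|$. The weak Poincaré inequality, (15) and the bound $\|\operatorname{cov}_tU\|\le2+e$ give

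$$
\operatorname{var}_t(\bar U_I^{\top}\mathsf N_I\bar h_p)\le C\varepsilon'^2\theta^{2(n-p)}+e. \tag{18}
$$

For $q\le n$, the Markov property gives

$$
\mathbb E_t[\bar U^{\top}\mathsf N\bar h_n\mid U_{1:q}]=\bar U_{1:q}^{\top}\mathsf N_{1:q}\bar h_q+\sum_{q<p\le n}\mathbb E_t[\psi_p(X_{p-1})\mid X_q],
$$

where $\psi_p(X_{p-1})=\mathbb E_t[\bar U_p^{\top}\mathsf N_p\bar h_p\mid X_{p-1}]$. By (18) and (16), each of these $n-q+1$ terms has standard deviation at most $C\varepsilon'\theta^{n-q}+e$. With $a_j=(j+1)\theta^j$, it follows that

$$
|\operatorname{cov}_t(U_q,\bar U^{\top}\mathsf N\bar h_n)|\le C\varepsilon'a_{n-q}+e.
$$

Since $\sum_ja_j<\infty$, the Cauchy–Schwarz inequality yields

$$
\sum_i|\Xi_iw|^2\le C\varepsilon'^2\sum_{q\le n}a_{n-q}|w_q|^2+e|w|^2 .
$$

Integrating over $t$ gives $\|\int\sum_i\Xi_i^2\,dt\|\le C\varepsilon'^2+e$. The first term does not grow with $T$.

The matrix exponential inequality for continuous martingales (Bacry et al., 2018) states that

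$$
\mathbb P\Big(\lambda_{\max}(\mathcal M)\ge x,\ \Big\|\int\sum_i\Xi_i^2\,dt\Big\|\le b\Big)\le2De^{-x^2/(2b)}.
$$

Markov's inequality for the event $\{e>b/2\}$ concludes. ∎

### B.4 Weak Poincaré inequality

**Proposition 4.** *If $\varepsilon^2\log D\le c$, then $\mathfrak d_K(\varepsilon)\le e^{-c/\varepsilon^2}$.*

*Proof.* Let $R$ and $\eta$ be as in Lemma 4. We first show that there is an absolute constant $\alpha\in(0,1)$ such that, for $0<\delta\le e^{-1}$,

$$
\mathfrak d_{1+\eta}(\varepsilon/R)\le\delta\ \text{ and }\ \varepsilon^2\log(1/\delta)\le c_1\quad\Longrightarrow\quad\mathfrak d_{1+\eta}(\varepsilon)\le C_1D^{C_1}\delta^\alpha. \tag{19}
$$

The constants $c_1,C_1$ may depend on $R$ and $\rho$, but $\alpha$ does not. Put $\lambda=\log(1/\delta)$.

Reveal $U$ through the additional observation $sU+B'_s$, $s\ge0$, where $B'$ is an independent Brownian motion. At time $s$ this is the conditioning in (C3), with $v=1/(1+s)$. Let $\Sigma_s$ be the resulting posterior covariance of $U'$.

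Apply Lemma 4, and then Lemma 6 with $\varepsilon'=\varepsilon\sqrt v$, $x=\eta\sqrt v/8$ and $b=x^2/(2\lambda)$. The condition on $b$ holds if $c_1$ is small. For $s\le S=C(D+\lambda)^2$, we obtain

$$
\mathbb E\,e_s\lesssim\delta^{\alpha'},\qquad e_s=\|\Sigma_s\|\,\mathbf 1\{\|\Sigma_s\|>1+\eta\sqrt v/8\},
$$

with an absolute $\alpha'>0$. Powers of $\lambda$ have been absorbed by decreasing the exponent.

Fix the data $Y$ and a test function with $|\varphi|\le1$. Let $V(s)$ be the conditional mean, given $Y$, of the posterior variance of $\varphi$ at time $s$. By the filtering equation, $-V'(s)$ is the conditional mean of the squared norm of the posterior covariance of $\varphi$ and $U$. By the Cauchy–Schwarz inequality,

$$
-V'(s)\le(v+\eta v^{3/2}/8)V(s)+\mathbb E[e_s\mid Y].
$$

Grönwall's lemma gives

$$
\operatorname{var}_\mu\varphi=V(0)\le e^{\eta/4}(1+S)\Big\{V(S)+\int_0^S\mathbb E[e_s\mid Y]\,ds\Big\}.
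$$

By (C3), Lemma 2 and the choice of $S$,

$$
V(S)\le\frac{1+\eta/2}{1+S}\,\mu(|\nabla\varphi|^2)+e',\qquad\mathbb Ee'\le\delta,
$$

where $e'$ does not depend on $\varphi$. Since $e^{\eta/4}(1+\eta/2)\le1+\eta$, (9) proves (19).

Now fix $m=2/\alpha$ and $R=2m$. Put

$$
\varepsilon_j=\varepsilon R^{-j},\qquad\delta_j=\exp(-c_1m^{j-1}/\varepsilon^2).
$$

Because $R>m$, Lemma 2 gives $\mathfrak d_{1+\eta}(\varepsilon_j)\le\delta_j$ for all large $j$.

Suppose that this bound holds at $j+1$. Since $\varepsilon_j^2\log(1/\delta_{j+1})\le c_1$, (19) gives $\mathfrak d_{1+\eta}(\varepsilon_j)\le C_1D^{C_1}\delta_j^2$. This is at most $\delta_j$ when $\varepsilon^2\log D$ is small enough. Downward induction reaches $j=0$, and the claim follows because $1+\eta\le K$. ∎

### B.5 Proof of Proposition 2

Extend the state of the algorithm by independent standard Gaussian blocks $u_{n+1:T}$. Let $\Lambda_n$ be the Markov kernel formed by the $M$ stages at time $n$. Markov kernels contract total variation, and so does averaging over the bridges. Therefore

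$$
\mathbb E\max_{n\le T}\|\hat\pi_n-\pi_n\|\le\sum_{n\le T}\mathbb E\|\mu_{n-1}\Lambda_n-\mu_n\|.
$$

Fix $n$ and put $q=\max(n-\ell,0)$. The kernel $\Lambda_n$ leaves $u_{1:q}$ unchanged. Writing $\mu_t^{(q)}$ for the marginal of these blocks, the $n$th summand is at most

$$
\mathbb E\|\mu_{n-1}^{(q)}-\mu_n^{(q)}\|+\mathbb E\|\mu_{n-1}(\cdot\mid U_{1:q})\Lambda_n-\mu_n(\cdot\mid U_{1:q})\|. \tag{20}
$$

*The frozen blocks.* The first term vanishes if $q=0$. Otherwise, by Pinsker's inequality, its square is at most the mutual information $I(U_{1:q};Y_n\mid Y_{1:n-1})$.

Mutual information in a Gaussian channel is half the integral of the minimum mean square error over the signal-to-noise ratio (Guo et al., 2005). Apply this with and without conditioning on $U_{1:q}$, and subtract. By (15) and Proposition 4,

$$
I(U_{1:q};Y_n\mid Y_{1:n-1})=\frac12\int_{n-1}^n\mathbb E\operatorname{tr}\operatorname{cov}_t\bar h_q(X_q)\,dt\lesssim\theta^{2\ell}+e^{-c/\varepsilon^2}.
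$$

*The moving blocks.* By (C2), the second term of (20) concerns a model in $\mathcal C(\varepsilon)$ of total dimension at most $d\ell$. Consider one stage for that model, with target $\nu$ and Metropolis kernel $P$, and put $\sigma=M^{-1/2}$. By (C1), we may regard $\nu$ as a final posterior.

Let $\zeta\sim\gamma$ be independent of everything else, and put $\Delta H=H(U+\sigma\zeta)-H(U)$. Then

$$
\log\frac{\nu(U+\sigma\zeta)}{\nu(U)}=-\sigma\langle U,\zeta\rangle-\tfrac12\sigma^2|\zeta|^2+\langle W,\Delta H\rangle-\tfrac12|\Delta H|^2 .
$$

The $p$th block of $\Delta H$ depends only on $(U,\zeta,W_{1:p-1})$, and $|\Delta H|\le\sigma|\zeta|$. Given $\zeta$, both inner products are thus sub-Gaussian with variance parameter $\sigma^2|\zeta|^2$. Let $a$ be the probability, given the data, that the density ratio is below $1/2$. The choice of $M$ gives $\mathbb Ea\le Ce^{-\ell}$.

Let $|\varphi|\le1$, and let $\mathcal E$ be the Dirichlet form of $P$. Then

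$$
\mathcal I:=\iint\{\varphi(u+\sigma\zeta)-\varphi(u)\}^2\,\nu(du)\,\gamma(d\zeta)\le8\mathcal E(\varphi)+4a .
$$

The smoothed function $\varphi_\sigma(u)=\int\varphi(u+\sigma\zeta)\gamma(d\zeta)$ satisfies $\nu((\varphi-\varphi_\sigma)^2)\le\mathcal I$ and $\nu(|\nabla\varphi_\sigma|^2)\le M\mathcal I$. Hence

$$
\operatorname{var}_\nu\varphi\le48M\mathcal E(\varphi)+24Ma+2\Delta_K(\nu).
$$

Since $P$ is lazy, $\operatorname{var}_\nu P\varphi\le\operatorname{var}_\nu\varphi-\mathcal E(\varphi)$. Iterating $N=48M\ell$ times gives

$$
\operatorname{var}_\nu P^N\varphi\le e^{-\ell}+24Ma+2\Delta_K(\nu).
$$

Let $\nu'$ be the preceding target. Apply Lemma 3, with $\lambda=\ell$ and with $d\ell$ in place of $D$, to $|P^N\varphi-\nu(\varphi)|$ for $0\le\varphi\le1$. Together with Proposition 4, this yields

$$
\mathbb E\|\nu'P^N-\nu\|\le C\big(Me^{-\ell}+e^{-c/\varepsilon^2}\big)^{1/2}.
$$

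Summing over the $M$ stages and the $T$ time steps bounds the total error by

$$
C(D\ell)^C\big(e^{-c\ell}+e^{-c/\varepsilon^2}\big).
$$

This is at most $\delta$ under the stated conditions on $\ell$ and $\varepsilon$. The cost per time step is $O(\ell MN)=O(d^2\ell^6)$. ∎
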